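# A Short Proof of the Logit-Space Dynamics of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Direct Preference Optimization (DPO), the update on a rejected response tends to move probability toward the output the model already favors. Luo et al. (2026) showed that Sharpness-Aware Minimization (SAM) counteracts this *squeezing effect*. Their main theorem expands one SAM step in parameter, logit and residual space, and is proved through the second and third derivatives of the loss in parameter space. We give a shorter proof that uses neither. The SAM step is an exact recursion on the logits, and one Taylor inequality then yields all three expansions with explicit constants. The same recursion proves their two comparisons between SAM and gradient descent by ordering arguments, with no remainder estimates. The comparison for the most confident incorrect class holds at every step size. The comparison for the ground-truth class holds without their top-2 dominance assumption.

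## 1 Introduction

DPO (Rafailov et al., 2023) fits a language model to pairs of preferred and rejected responses. Part of each update is gradient *ascent* on the cross-entropy of the rejected response. Ren & Sutherland (2025) showed that, in multiclass logistic regression, such a step always raises the probability of the likeliest remaining class. This squeezing effect helps explain why preferred responses can lose probability during training (see also Razin et al., 2025).

Luo et al. (2026) proposed SAM (Foret et al., 2021) as a remedy. Their main theorem (Theorem 3.2, formally Theorem B.2) describes one SAM step up to an $O(\eta^2)$ error, where $\eta$ is the learning rate. From it they deduce that SAM squeezes less than gradient descent (GD) when its radius $\rho$ has the sign of $\eta$ (Corollary 3.6, formally Corollaries B.7 and B.10).

Their argument, the only one we know of, approximates first and passes to the logits afterwards. It therefore needs a pullback formula for the parameter Hessian and a bound on the third derivative in parameter space. The comparison with GD must then separate a term of order $|\eta|^{3/2}$ from an error of order $\eta^2$. For the ground-truth class it also uses a reduction to two classes, a tail estimate and an extra assumption.

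We pass to the logits first, where the step has a closed form. This gives the following.

- **A shorter proof of the main theorem.** Only the first derivative is taken in parameter space, and each remainder is written down exactly (Theorem 3.2). For cross-entropy, the constants do not depend on the number of classes.
- **A comparison with GD that needs no expansion.** Both inequalities follow from the order of the coordinates of the residual (Theorem 3.4).
- **Weaker hypotheses.** Top-2 dominance and the coupling of $\rho$ to $\eta$ are dropped. The one remaining size condition does not involve the model's prediction.

## 2 Preliminaries

### 2.1 Preference optimization

For a prompt $x$ with preferred response $y^+$ and rejected response $y^-$, the DPO loss is

$$
-\log\sigma\Big(\beta\log\frac{\pi(y^+\mid x)}{\pi_{\rm ref}(y^+\mid x)}-\beta\log\frac{\pi(y^-\mid x)}{\pi_{\rm ref}(y^-\mid x)}\Big),
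$$

where $\sigma$ is the logistic function and $\beta>0$. A gradient step descends the cross-entropy of $y^+$ and ascends that of $y^-$. Following Ren & Sutherland (2025) and Luo et al. (2026), we treat the two parts separately and represent ascent by a negative learning rate.

### 2.2 Sharpness-aware minimization

For a differentiable loss $F$ and real numbers $\eta,\rho$, one SAM step is

$$
\widetilde W=W+\rho\,\frac{\nabla F(W)}{\|\nabla F(W)\|},\qquad W^+=W-\eta\,\nabla F(\widetilde W), \tag{1}
$$

with $\widetilde W=W$ if $\nabla F(W)=0$. GD is the case $\rho=0$.

## 3 Learning dynamics in logit space

### 3.1 Setting

Fix a feature vector $\phi\in\mathbb R^d$ with $\mu=\|\phi\|^2>0$ and a loss $f:\mathbb R^V\to\mathbb R$. For $W\in\mathbb R^{V\times d}$, put

$$
z=W\phi,\qquad F(W)=f(z),\qquad g=\nabla f(z),\qquad H=\nabla^2f(z),\qquad \tilde\rho=\frac{\rho\sqrt\mu}{\|g\|},
$$

with $\tilde\rho=0$ if $g=0$. A superscript $+$ denotes the value after the step (1). Vectors carry the Euclidean norm, parameter matrices the Frobenius norm, and derivatives of $f$ the operator norm.

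By *cross-entropy* we mean $f(z)=-\log p_y$, where $p=\operatorname{softmax}(z)$, $V\ge2$, and $y$ is the ground-truth class. Then $g=p-e_y$ is the *residual*, with $e_y$ the one-hot label.

### 3.2 Theory

Everything rests on the following identity. Its binary case appears in Baek et al. (2024).

**Proposition 3.1 (Exact step).** *Let $\tilde g=\nabla f(z+\tilde\rho g)$. Then*

$$
W^+=W-\eta\,\tilde g\,\phi^\top,\qquad z^+=z-\eta\mu\,\tilde g. \tag{2}
$$

Thus a SAM step evaluates $\nabla f$ at two new points, $z+\tilde\rho g$ and $z^+$, if we count the new residual. Linearizing $\nabla f$ at $z$ handles both.

**Theorem 3.2 (SAM dynamics).** *Let $f$ be $C^3$, with $\|\nabla^kf\|\le L$ everywhere for $k=1,2,3$. For all real $\eta$ and $\rho$,*

$$
\begin{aligned}
&\textbf{(parameters)} & W^+&=W-\eta\,(g+\tilde\rho Hg)\,\phi^\top+R_W, & \|R_W\|&\le\tfrac12L\mu^{3/2}|\eta|\rho^2,\\
&\textbf{(logits)} & z^+&=z-\eta\mu\,(g+\tilde\rho Hg)+r_z, & \|r_z\|&\le\tfrac12L\mu^{2}|\eta|\rho^2,\\
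&\textbf{(residuals)} & g^+&=(I-\eta\mu H-\eta\mu\tilde\rho H^2)\,g+r_g, & \|r_g\|&\le\tfrac12L^2\mu^2\big(|\eta|\rho^2+L\eta^2\big).
\end{aligned}
$$

*In particular, if $|\rho|\le\kappa\sqrt{|\eta|}$, all three remainders are at most $C\eta^2$, where*

$$
C=\tfrac L2\max\big\{\kappa^2\mu^{3/2},\ \kappa^2\mu^2,\ L\mu^2(\kappa^2+L)\big\}.
$$

*Cross-entropy satisfies the hypothesis with $L=\sqrt2$ for every $V$.*

This contains Theorem B.2 of Luo et al. (2026), which assumes $0<|\eta|\le1$ and $|\rho|\le\kappa\sqrt{|\eta|}$ and asserts that some $C(L,\mu,\kappa)$ exists. Their modal equation follows by projection.

**Corollary 3.3 (Modal dynamics).** *For cross-entropy, $g$ lies in the span of orthonormal eigenvectors $v_1,\dots,v_{V-1}$ of $H$ with eigenvalues $\lambda_k>0$. If $|\rho|\le\kappa\sqrt{|\eta|}$, then*

$$
\Big|\,v_k^\top g^+-\big(1-\eta\mu\,[\lambda_k+\tilde\rho\lambda_k^2]\big)\,v_k^\top g\,\Big|\le C\eta^2 .
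$$

We turn to the squeezing effect. Let $y^*$ maximize $p_j$ over $j\ne y$. Let $\alpha_i^{\rm SAM}$ and $\alpha_i^{\rm GD}$ be the one-step confidence ratio $p_i^+/p_i$ under SAM and under GD, from the same $W$ and with the same $\eta$.

**Theorem 3.4 (One-step confidence ratios).** *Let $f$ be cross-entropy and let $\eta\rho>0$.*

*(a) $\alpha_{y^*}^{\rm SAM}<\alpha_{y^*}^{\rm GD}$.*

*(b) $\alpha_y^{\rm SAM}>\alpha_y^{\rm GD}$, provided that at least one of the following holds:*

$$
\text{(C1)}\quad |\eta|\mu\,\big(2+|\rho|\sqrt\mu\big)\le4;\qquad\qquad \text{(C2)}\quad \eta<0\ \text{ and }\ |\rho|\sqrt\mu\le2 .
$$

*If $\eta\rho<0$, both inequalities are reversed, under the same proviso in (b).*

For $|\rho|=\kappa\sqrt{|\eta|}$, condition (C1) holds whenever

$$
|\eta|\le\min\Big\{1,\ \frac{4}{\mu(2+\kappa\sqrt\mu)}\Big\}.
$$

So Theorem 3.4 contains Corollaries B.7 and B.10 of Luo et al. (2026). Their step-size thresholds depend on $p$, and their second corollary assumes that $y$ and $y^*$ carry nearly all the probability.

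Part (a) holds because SAM shifts the logit of $y^*$ further, relative to GD, than any other logit. Part (b) holds because the step preserves the ranking of the classes, so the old and new residuals are positively correlated. Appendix A contains all proofs, and an example showing that (b) needs some size condition.

### 3.3 From theory to practice

Negating $F$, $\eta$ and $\rho$ together leaves (1) unchanged (Luo et al., 2026, Appendix D). A positive learning rate and radius on the negated cross-entropy of a rejected label therefore correspond to $\eta<0$ and $\rho<0$. By (C2), both inequalities then hold at every learning rate, as long as $|\rho|\,\|\phi\|\le2$.

Like the original results, ours concern one step on one example with fixed features. They do not cover adaptive optimizers or the joint update on both responses.

## 4 Related work

**Squeezing effect.** The model, the confidence ratios and their exact analysis under GD are due to Ren & Sutherland (2025). Theorem 3.4(a) follows their approach of computing the probabilities after one step directly. The three expansions, the modal equation and the rule that $\rho$ should have the sign of $\eta$ are due to Luo et al. (2026).

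**Sharpness-aware minimization.** Baek et al. (2024, Section 3) observed that per-example SAM on a binary linear classifier shifts the logit by a constant. Proposition 3.1 is the multiclass form of that observation. Linearizing the perturbed gradient is standard, and is also how Luo et al. proceed; our simplification is to do it after the reduction to logits. Arata (2026) compares one-step upper bounds on the loss for SAM and stochastic GD under a curvature condition, whereas Theorem 3.4 compares the probabilities themselves.

**Classical tools.** Inequality (3) below is standard (Nesterov & Polyak, 2006), as are dimension-free bounds on the derivatives of log-sum-exp (e.g., Carmon et al., 2020). Identity (5) is the one behind Chebyshev's inequality for similarly ordered sequences (Hardy et al., 1952). Park & Ozdaglar (2026) also use it to sign a derivative along a softmax path, in a different problem.

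## 5 Conclusion

With fixed features, a SAM step is a closed recursion on the logits. Linearizing that recursion proves the dynamics theorem of Luo et al. (2026) in a few lines. Keeping it exact proves their comparison with GD more briefly and under weaker hypotheses.

## Appendix A: Proofs

Throughout, $h=\eta\mu$.

### A.1 Dynamics of SAM

**Proof of Proposition 3.1.** The gradient $\nabla F(W)=g\phi^\top$ has norm $\|g\|\sqrt\mu$. Hence $\widetilde W\phi=z+\tilde\rho g$, which also holds when $g=0$. So $\nabla F(\widetilde W)=\tilde g\phi^\top$, giving the first identity. Multiplying it by $\phi$ gives the second. ∎

**Proof of Theorem 3.2.** Let $E(u)=\nabla f(z+u)-g-Hu$. Since $\nabla^2f$ is $L$-Lipschitz,

$$
\|E(u)\|=\Big\|\int_0^1\big(\nabla^2f(z+\tau u)-H\big)u\,d\tau\Big\|\le\tfrac L2\|u\|^2. \tag{3}
$$

Put $E_1=E(\tilde\rho g)$ and $E_2=E(-h\tilde g)$. By the definition of $E$ and by (2),

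$$
\tilde g=g+\tilde\rho Hg+E_1,\qquad g^+=g-hH\tilde g+E_2. \tag{4}
$$

Substituting the first identity into (2) and into the second gives the three expansions, with

$$
R_W=-\eta E_1\phi^\top,\qquad r_z=-hE_1,\qquad r_g=E_2-hHE_1 .
$$

Since $\|\tilde\rho g\|\le|\rho|\sqrt\mu$ and $\|\tilde g\|\le L$, inequality (3) gives $\|E_1\|\le\frac L2\mu\rho^2$ and $\|E_2\|\le\frac12L^3h^2$. Together with $\|H\|\le L$, these are the stated bounds.

*The constant for cross-entropy.* For $a\in\mathbb R^V$, write $\hat a_i=(e_i-p)^\top a$, so that $\sum_ip_i\hat a_i=0$. The derivative of $p_i$ in direction $a$ is $p_i\hat a_i$. Therefore

$$
\nabla^2f[a,b]=\sum_ip_i\hat a_i\hat b_i,\qquad \nabla^3f[a,b,c]=\sum_ip_i\hat a_i\hat b_i\hat c_i .
$$

We have $\|e_i-p\|\le\sqrt2$, and $\sum_ip_i\hat a_i^2\le\sum_ip_ia_i^2\le\|a\|^2$. By Cauchy–Schwarz, the first three derivatives of $f$ have norms at most $\sqrt2$, $1$ and $\sqrt2$. ∎

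### A.2 Modal dynamics

From here on, $f$ is cross-entropy. Its Hessian is the covariance under $p$ computed above, which can be written as a sum over pairs:

$$
a^\top\nabla^2f(z)\,b=\sum_{i<j}p_ip_j\,(a_i-a_j)(b_i-b_j). \tag{5}
$$

**Proof of Corollary 3.3.** By (5), $H$ is positive semidefinite and its kernel consists of the constant vectors. The coordinates of $g$ sum to zero, so $g$ is orthogonal to this kernel. Now multiply the residual expansion by $v_k^\top$ and use $|v_k^\top r_g|\le\|r_g\|$. ∎

### A.3 Confidence ratios

Let $\eta\rho\neq0$. At any logit vector, the residual satisfies

$$
g_y<0<g_j=p_j\qquad(j\ne y). \tag{6}
$$

In particular $g\neq0$, so $\tilde\rho$ has the sign of $\rho$. For real $s$, define

$$
q(s)=\operatorname{softmax}(z+sg),\qquad z^+(s)=z-h\,\big(q(s)-e_y\big).
$$

By Proposition 3.1, GD moves the logits to $z^+(0)$ and SAM moves them to $z^+(\tilde\rho)$.

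**Proof of Theorem 3.4(a).** Take $s=\tilde\rho$. Then $q_j=p_je^{sg_j}/Z$, where $Z=\sum_kp_ke^{sg_k}$. Put $c_j=s\,(e^{sg_j}/Z-1)$, so that

$$
z_j^+(s)-z_j^+(0)=-\frac hs\,p_jc_j,\qquad \sum_jp_jc_j=0 .
$$

For either sign of $s$, $c_j$ is a strictly increasing function of $g_j$. By (6), $c_y<c_j\le c_{y^*}$ for all $j\ne y$. As the weighted mean is zero, $c_y<0<c_{y^*}$. Hence

$$
p_yc_y<0<p_{y^*}c_{y^*},\qquad p_jc_j\le p_jc_{y^*}\le p_{y^*}c_{y^*}\quad(j\ne y).
$$

If $h/s>0$, each difference $z_j^+-z_{y^*}^+$ is therefore at least as large under SAM as under GD, and strictly larger for $j=y$. Since $1/p_{y^*}^+=\sum_j\exp(z_j^+-z_{y^*}^+)$, this proves (a). If $h/s<0$, these comparisons reverse. ∎

**Proof of Theorem 3.4(b).** Let $s$ lie between $0$ and $\tilde\rho$, and let $p^+$ and $g^+$ be the prediction and residual at $z^+(s)$. We have $\log p_y^+=-f(z^+(s))$ and $q'(s)=\nabla^2f(z+sg)\,g$. The chain rule and (5), applied at $z+sg$, give

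$$
\frac{d}{ds}\log p_y^+=h\sum_{i<j}q_iq_j\,(g_i^+-g_j^+)(g_i-g_j). \tag{7}
$$

It suffices to show that the sum is positive, since then $\log p_y^+(\tilde\rho)-\log p_y^+(0)$ has the sign of $\eta\rho$.

Every pair containing $y$ contributes a positive term, by (6) applied to $g$ and to $g^+$. Any other pair may be labeled so that $\delta=z_i-z_j\ge0$. Its term is $q_iq_j(p_i^+-p_j^+)(p_i-p_j)$, which is nonnegative if $z_i^+\ge z_j^+$. We check this last inequality.

Put $\gamma=|\rho|\sqrt\mu$, so that $|s|\,\|g\|\le\gamma$. Since $p_i+p_j\le1-p_y\le\|g\|$,

$$
0\le p_i-p_j=(p_i+p_j)\tanh(\delta/2)\le\|g\|\,\delta/2 .
$$

So the perturbed logit gap $\tilde\delta=\delta+s(p_i-p_j)$ satisfies $|\tilde\delta-\delta|\le\gamma\delta/2$. The same identity for $q$ shows that $q_i-q_j$ has the sign of $\tilde\delta$, and that

$$
|q_i-q_j|\le|\tilde\delta|/2\le(2+\gamma)\,\delta/4 .
$$

Finally, $z_i^+-z_j^+=\delta-h(q_i-q_j)$. Under (C1), this is nonnegative by the last bound. Under (C2), it is nonnegative because $h<0$ and $\tilde\delta\ge0$. ∎

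**Remark (part (b) needs a size condition).** Take $V=3$, $y=1$ and $p=\big(\varepsilon,\tfrac23(1-\varepsilon),\tfrac13(1-\varepsilon)\big)$. Let $\tilde\rho=\pm6$, with the sign of $\eta$, and write $q=q(\tilde\rho)$.

As $\varepsilon\to0$, we have $q_1\to0$ and $q_2/q_3\to2e^{\pm2}\notin[\tfrac12,2]$. For a small fixed $\varepsilon$, the numbers $q_j-q_y$ with $j\neq y$ thus have a smaller minimum and a larger maximum than the numbers $p_j-p_y$. Under SAM,

$$
\frac1{p_y^+}=1+\sum_{j\ne y}\frac{p_j}{p_y}\,e^{-h(1+q_j-q_y)},
$$

and the same formula holds under GD with $p$ in place of $q$. The minimum dominates as $h\to+\infty$, and the maximum dominates as $h\to-\infty$. In both cases $\alpha_y^{\rm SAM}<\alpha_y^{\rm GD}$ for large $|h|$, although $\eta\rho>0$.
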